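\documentclass[journal,a4paper]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\cyc}{\operatorname{cyc}}

\title{A Short Proof of the Achievable Rate for Multi-Access Cache-Aided Multi-User Private Information Retrieval}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider multi-user Private Information Retrieval (MuPIR) from $S\ge2$ non-colluding servers, each holding the same $N$ files. There are $C$ caches of size $M$, and one user for every set of $L$ caches. Vaidya and Rajan showed that the rate
$\binom{C}{t+L}\binom{C}{t}^{-1}(1+S^{-1}+\dots+S^{-(N-1)})$
is achievable when $t=CM/N$ is an integer. Their proof relies on the recursive PIR scheme of Sun and Jafar. In this paper, we give a direct proof in which one formula defines all the transmissions. Each user masks its demand with one random vector, and the queries are those of Tian, Sun and Chen. Decoding is a cancellation, privacy follows because a translate of a uniform vector is uniform, and the rate comes from counting nonzero vectors. We also give short proofs of the rate for cyclic wraparound access, and of order optimality within a factor of $2$ when the placement is uncoded and there are at least as many files as users.
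\end{abstract}

\section{Introduction}

Private Information Retrieval (PIR), introduced in~\cite{Chor}, lets a user download a file from several servers while hiding from each of them which file it wants. The least possible download cost was found in~\cite{SJ}. Coded caching~\cite{MAN} lowers download cost in another way, by using cached content to make one broadcast serve many users. The \emph{product design} of~\cite{Zhang} obtains both gains for users with dedicated caches. Vaidya and Rajan~\cite{VR} carried it over to users who share their caches.

In this paper, we reprove the main theorem of~\cite{VR}, for all parameters and with exactly the same rate. The proof uses no earlier result as a black box.

\textit{Notations}: We write $[m:n]=\{m,\dots,n\}$ and $[n]=[1:n]$. The family of $k$-element subsets of $\cU$ is $\binom{\cU}{k}$, and $\binom nk=0$ for $k>n$. The integers modulo $S$ are $\Z_S$, the $n$th unit vector of $\Z_S^N$ is $e_n$, and $\oplus$ is bitwise XOR.

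The next two subsections recall the earlier work on which the scheme draws.

\subsection{Private Information Retrieval~\cite{SJ,TSC}}

With one user, $S$ servers and $N$ files, the optimal download per desired bit is~\cite{SJ}
\begin{equation}\label{rho}
\rho=1+\frac1S+\dots+\frac1{S^{N-1}}=\frac{S^N-1}{(S-1)S^{N-1}}.
\end{equation}
The scheme of~\cite{SJ} has answers of fixed length. It builds sums of $k$ symbols recursively in $k$, balances their numbers over files and servers, and hides the result with a random permutation of each file. Blackburn, Etzion and Paterson~\cite{BEP} gave a non-recursive scheme with the same parameters. It indexes the answers by vectors, and assigns symbols to them through a graph and random injections.

Tian, Sun and Chen~\cite{TSC} found a much simpler code. A file has $S-1$ symbols and a dummy zero, and a query in $\Z_S^N$ selects one of these from every file. The server returns the sum of the selection. The cost $\rho$ is attained \emph{on average}, because the query $0$ needs no answer.

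\subsection{Multi-Access Coded Caching~\cite{MKR}}

Let there be $C$ caches and a user for each $\cK\in\binom{[C]}{L}$. In the scheme of~\cite{MKR}, each file has a subfile for every $t$-set of caches, and those caches store it. For every $(t+L)$-set $\cU$, the server sends one XOR that serves all users $\cK\subseteq\cU$. The rate is $\binom{C}{t+L}/\binom Ct$. Brunero and Elia~\cite{BE} proved it optimal for uncoded placement and at least as many files as users.

\subsection{Our Contributions}

The product design XORs together the PIR answers meant for different users. It is natural to try it with the code of~\cite{TSC}, and this was done for dedicated caches in~\cite{PDA}. The resulting rate is higher than that of~\cite{Zhang}, since an XOR can be skipped only when \emph{all} the users it serves have the query $0$.

We remove this loss by making the empty answers coincide. A subfile is cut into one block for each key of~\cite{TSC}, and a user translates all these keys by a single random vector. The server lists its answers by the resulting selection vector $x$, rather than by block. Every user's empty answer then sits at $x=0$.

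The queries, the dummy zero and the final cancellation are from~\cite{TSC}, as is the idea of symmetrizing a code by running it on several blocks. The placement and the XOR over users are from~\cite{MAN,MKR,Zhang,VR}. What we add is the translation and the resulting alignment. The paper is organized as follows.
\begin{itemize}
\item Section~\ref{model} fixes the model, and Section~\ref{results} states the results.
\item Theorem~\ref{main} is the main theorem of~\cite{VR}. Its whole proof is Section~\ref{general}.
\item Theorem~\ref{order} gives order optimality for uncoded placement and at least as many files as users. We include a short form of the converse of~\cite{BE}.
\item Theorem~\ref{cyclic} is the rate of~\cite{VR} for cyclic wraparound access~\cite{HKD}. Section~\ref{cycsec} deduces it from the same scheme and writes it with a single sum.
\end{itemize}

\section{System Model}\label{model}

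There are $S\ge2$ non-colluding servers, indexed by $\Z_S$. Each holds the independent files $W_1,\dots,W_N$, which consist of $B$ uniform bits each. As usual, $B$ is a multiple of the number of pieces into which a scheme cuts a file. There are $C$ caches of $MB$ bits each, and $K$ users. A user reads $L$ caches, where $1\le L<C$, and is named by the set $\cK$ of these caches.

\textit{Placement Phase}: Before the demands are known, cache $c$ receives a function $Z_c$ of the files. The placement is \emph{uncoded} if each $Z_c$ is a fixed subset of the file bits.

\textit{Private Delivery Phase}: User $\cK$ demands the file with index $d_\cK\in[N]$, and $\bd$ is the vector of all demands. The users send a query $Q_s$ to server $s$. Demands and queries are jointly independent of the files. Server $s$ broadcasts an answer $A_s$, computed from $Q_s$ and the files. Privacy means that
\[
I(\bd;Q_s,W_1,\dots,W_N)=0\quad\text{for every }s.
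\]
This covers the cache contents, which are functions of the files. Correctness means that
\[
H\bigl(W_{d_\cK}\mid \bd,(Z_c)_{c\in\cK},(Q_s,A_s)_{s\in\Z_S}\bigr)=0
\]
for every user $\cK$. Thus the cooperating users know the queries. The displayed condition in~\cite{VR} leaves the queries implicit, but its decoder uses them too; they are written out in~\cite[Eq.~(7)]{PDA}.

A scheme achieves rate $R$ if $\sum_sH(A_s)\le RB$ for every value of $\bd$. In particular, it is enough that the servers always broadcast $RB$ bits in total.

\section{Main Results}\label{results}

Throughout, $t=CM/N$ is an integer in $[0:C]$, and $\rho$ is given by~\eqref{rho}. The first result is~\cite[Theorem~1]{VR}.

\begin{theorem}\label{main}
Suppose that there is one user for each $L$-set of caches, so that $K=\binom CL$. Then there is a private and correct scheme with rate
\[
R(t)=\frac{\binom{C}{t+L}}{\binom Ct}\Bigl(1+\frac1S+\dots+\frac1{S^{N-1}}\Bigr).
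\]
\end{theorem}
\begin{proof}
The scheme and its analysis are in Section~\ref{general}.
\end{proof}

Next we compare $R(t)$ with $R^*(t)$, the infimum of the rates achievable in the same system with uncoded placement.

\begin{theorem}\label{order}
If $N\ge K=\binom CL$, then $R(t)\le 2R^*(t)$.
\end{theorem}
\begin{proof}
Since $\rho\le2$, it suffices to show that any correct scheme with uncoded placement has rate $R\ge f(t)$, where
\[
f(j)=\binom{C}{j+L}\Big/\binom Cj=\binom{C-j}{L}\Big/\binom{j+L}{L}.
\]
This is the bound of~\cite{BE}. We prove it by the standard decoding-order argument of~\cite{BE,YMA}.

Fix distinct demands and a linear order on the caches. \emph{Mark} a bit of $W_{d_\cK}$ if every cache in $\cK$ precedes every cache that stores the bit. If $\cK$ can read a marked bit of $W_{d_{\cK'}}$, then the last cache of $\cK'$ precedes the last cache of $\cK$. So, given the queries, the answers and all unmarked bits of the library, we can decode the users' files one by one, in the order of their last caches. The marked bits are independent of the queries and the unmarked bits. Hence there are at most $RB$ of them.

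Now choose the order and the distinct demands independently and uniformly. Consider a bit stored in exactly $j$ caches. There are $\binom{C-j}{L}$ users who read none of them. Each demands the bit's file with probability $1/N$, and has all its caches before those $j$ with probability $1/\binom{j+L}{L}$. The bit is therefore marked with probability $f(j)/N$. Thus $R$ is at least the mean of $f(j)$ over all $NB$ bits, while the mean of $j$ is at most $CM/N=t$. The sequences $\binom{C-j}{L}$ and $1/\binom{j+L}{L}$ are nonnegative, nonincreasing and convex on $[0:C]$, and so is their product $f$. Jensen's inequality gives $R\ge f(t)$.
\end{proof}

The hypothesis $N\ge K$ is made in~\cite{BE} but not repeated in~\cite[Theorem~2]{VR}. Some such hypothesis is needed. If $t=0$ and $K>2N$, then $R(0)>2N$, whereas broadcasting the whole library is private and has rate $N$.

In the cyclic wraparound setup there are $C$ users, and user $k$ reads caches $k,\dots,k+L-1$ modulo $C$. Let $\cyc(n,k,m)$ count the $k$-subsets of $n$ points on a circle that contain $m$ consecutive points. It equals $1$ for $m\le k=n$ and $0$ for $k>n$. For $1\le m\le k<n$, Section~\ref{count} shows that it equals
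\begin{equation}\label{cycformula}
\frac{n}{n-k}\sum_{j=1}^{\lfloor k/m\rfloor}(-1)^{j-1}\binom{n-k}{j}\binom{n-1-jm}{n-k-1}.
\end{equation}
The following is~\cite[Theorem~3]{VR}.

\begin{theorem}\label{cyclic}
In the cyclic wraparound setup there is a private and correct scheme with rate
\[
\min\Bigl\{\frac{C-t}{t+1},\ \frac{\cyc(C,t+L,L)}{\binom Ct}\Bigr\}\,\rho .
\]
\end{theorem}
\begin{proof}
See Section~\ref{cycsec}.
\end{proof}

\subsection{Comparison with the Schemes of~\cite{VR,PDA,RR}}

The scheme of~\cite{VR} draws $N$ random permutations of $[S^N]$ for every pair $\cK\subseteq\cU$. Its decoding and rate depend on the recursion of~\cite{SJ}, and its privacy proof counts the permutations consistent with a query. Ours draws one vector per user and needs no recursion. It also cuts a subfile into fewer pieces, $(S-1)S^{N-1}$ instead of $S^N$.

For $L=1$, the scheme of~\cite{PDA} has the same upload cost as ours and needs only $S-1$ pieces per subfile. However, its rate has the factor $\sum_{i=0}^{(t+1)(N-1)}S^{-i}$ in place of $\rho$. Also for $L=1$, Rajput and Rajan~\cite{RR} keep the factor $\rho$ with $S^{N-1}$ pieces per subfile, using a recursive algorithm and random permutations. So our subpacketization is not always the smallest known.

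\section{Achievable Scheme in Theorem~\ref{main}}

We begin with an example. The general description does not depend on it.

\subsection{Example}

Take the parameters used in~\cite{VR}: $S=2$, $N=3$, $C=5$, $L=3$ and $t=2$. Each file has ten subfiles, and user $\{1,2,3\}$ lacks only those indexed by $\{4,5\}$. Call these $a$, $b$ and $c$. Cut each into four blocks, indexed by the even-weight vectors $v\in\Z_2^3$.

Suppose that the user wants $a$ and draws the even-weight key $011$. It sends $q_0=011$ to server $0$ and $q_1=011+e_1=111$ to server $1$. Server $0$ handles the even-weight vectors $x$, and server $1$ the odd-weight ones. The user's term at $x$ takes block $v=x-q_s$ from the subfiles with $x_n=1$:
\[
\begin{array}{c|cc|cc}
 &\multicolumn{2}{c|}{\text{Server }0}&\multicolumn{2}{c}{\text{Server }1}\\
v&x&\text{term}&x&\text{term}\\\hline
011&000&0&100&a_v\\
000&011&b_v\oplus c_v&111&a_v\oplus b_v\oplus c_v\\
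101&110&a_v\oplus b_v&010&b_v\\
110&101&a_v\oplus c_v&001&c_v
\end{array}
\]
The two terms in each row XOR to $a_v$. The transmission at $x$ is the XOR of the terms of all ten users, and our user can compute the other nine from its caches. All ten terms vanish at $x=000$, whatever the keys. So seven blocks are sent, each $1/40$ of a file, and the rate is $7/40$.

\subsection{General Description}\label{general}

For $s\in\Z_S$, let
\[
V_s=\{x\in\Z_S^N: x_1+\dots+x_N=s\}.
\]
These are the cosets of the subgroup $V_0$, and each has $S^{N-1}$ elements.

\textbf{Placement Phase}: Cut each file $W_n$ into equal pieces
\[
W_{n,\cT}(v,j),\qquad \cT\in\tbinom{[C]}{t},\quad v\in V_0,\quad j\in\Z_S\setminus\{0\},
\]
and put $W_{n,\cT}(v,0)=0$. Cache $c$ stores all pieces with $c\in\cT$. This is a fraction $t/C=M/N$ of the library.

\textbf{Delivery Phase}: The users draw independent uniform keys $r_\cK\in V_0$, independently of the demands and the files. User $\cK$ sends to server $s$ the vector
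\begin{equation}\label{query}
q_{\cK,s}=r_\cK+s\,e_{d_\cK}\in V_s ,
\end{equation}
and $Q_s$ is the list of these vectors. For $\cU\in\binom{[C]}{t+L}$ and $x\in V_s$, server $s$ computes
\begin{equation}\label{answer}
X_\cU(x)=\bigoplus_{\cK\in\binom{\cU}{L}}\ \bigoplus_{n=1}^N
W_{n,\cU\setminus\cK}(x-q_{\cK,s},\,x_n).
\end{equation}
This is well defined because $x-q_{\cK,s}\in V_0$. The server broadcasts $X_\cU(x)$ unless $x=0$. Since $X_\cU(0)=0$, the users know $X_\cU(x)$ for every $x\in\Z_S^N$.

\subsubsection*{Decoding}
Fix a user $\cK$, and write $d=d_\cK$. The user reads $W_{d,\cT}(v,j)$ from a cache unless $\cT\cap\cK=\emptyset$. In that case let $\cU=\cK\cup\cT$. Any other $\cK'\in\binom{\cU}{L}$ misses an element of $\cK$, so $\cU\setminus\cK'$ meets $\cK$. The user can therefore compute the terms of every such $\cK'$ in~\eqref{answer} and remove them.

Put $y=v+r_\cK$. At $x=y+s\,e_d\in V_s$ we have $x-q_{\cK,s}=v$, so what remains of $X_\cU(x)$ is
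\[
Y_s=W_{d,\cT}(v,y_d+s)\oplus\bigoplus_{n\ne d}W_{n,\cT}(v,y_n).
\]
The sum over $n\neq d$ does not depend on $s$, and the first term vanishes at $s=-y_d$. Hence
\[
W_{d,\cT}(v,j)=Y_{j-y_d}\oplus Y_{-y_d}.
\]

\subsubsection*{Rate}
A file has $\binom Ct(S-1)S^{N-1}$ pieces. Together, the servers send one piece-sized sum for each $\cU$ and each nonzero $x\in\Z_S^N$. By~\eqref{rho}, the rate is
\[
\frac{\binom{C}{t+L}(S^N-1)}{\binom Ct(S-1)S^{N-1}}=R(t).
\]

\subsubsection*{Proof of Privacy}
Fix the demands and the files. By~\eqref{query}, the vectors $q_{\cK,s}$ are independent and uniform on $V_s$. This distribution does not depend on what was fixed. So $Q_s$ is independent of $(\bd,W_1,\dots,W_N)$, and privacy follows because $\bd$ is independent of the files. This proves Theorem~\ref{main}.\hfill\qedsymbol

\subsubsection*{Subpacketization and Upload Cost}
The subpacketization level is $\binom Ct(S-1)S^{N-1}$. Each server receives $K$ elements of $V_s$, which amounts to $K(N-1)\log_2S$ bits.

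\section{Cyclic Wraparound Cache Access}\label{cycsec}

Suppose that only some of the $L$-sets are users. Restrict the outer sum in~\eqref{answer} to those users, and skip every $\cU$ that contains none of them. Decoding and privacy are unchanged, since user $\cK$ only needs the sets $\cU\supseteq\cK$. For cyclic wraparound access, exactly $\cyc(C,t+L,L)$ sets $\cU$ remain. This gives the rate $\rho\,\cyc(C,t+L,L)/\binom Ct$.

Alternatively, user $k$ can ignore all caches except cache $k$. Theorem~\ref{main} with $L=1$ then gives the rate $\rho\,(C-t)/(t+1)$. Taking the better scheme, as in~\cite{VR}, proves Theorem~\ref{cyclic}.\hfill\qedsymbol

\subsection{Proving the Expression for $\cyc(n,k,m)$}\label{count}

Counting circular subsets with bounded runs is classical; see Abramson and Moser~\cite{AM}. The following double count replaces the case analysis in~\cite{VR}.

Let $1\le m\le k<n$. Consider pairs $(\cU,c)$, where $\cU$ is a $k$-subset of the circle and $c\notin\cU$. Going clockwise from $c$, let $g_i$ be the number of points of $\cU$ between the $i$th point outside $\cU$ and the next one. The pair corresponds bijectively to a choice of $c\in[n]$ and of nonnegative integers with $g_1+\dots+g_{n-k}=k$. The set $\cU$ contains $m$ consecutive points exactly when some $g_i\ge m$.

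If $jm\le k$, then $\binom{n-1-jm}{n-k-1}$ solutions have $g_i\ge m$ at $j$ prescribed indices. If $jm>k$, there are none. By inclusion--exclusion, the number of solutions with some $g_i\ge m$ is the sum in~\eqref{cycformula}. There are $n$ choices of $c$, and each $\cU$ occurs in $n-k$ pairs, which proves~\eqref{cycformula}.

For instance, $\cyc(8,4,2)=2(40-6)=68$ and $\cyc(8,5,2)=\frac83(30-9)=56$, in agreement with~\cite{VR}.

\begin{thebibliography}{99}

\bibitem{Chor} B.~Chor, O.~Goldreich, E.~Kushilevitz and M.~Sudan, ``Private information retrieval,'' in \emph{Proc. IEEE Symp. Foundations of Computer Science}, 1995.

\bibitem{SJ} H.~Sun and S.~A. Jafar, ``The capacity of private information retrieval,'' \emph{IEEE Trans. Inf. Theory}, vol.~63, 2017.

\bibitem{MAN} M.~A. Maddah-Ali and U.~Niesen, ``Fundamental limits of caching,'' \emph{IEEE Trans. Inf. Theory}, vol.~60, 2014.

\bibitem{Zhang} X.~Zhang, K.~Wan, H.~Sun, M.~Ji and G.~Caire, ``On the fundamental limits of cache-aided multiuser private information retrieval,'' \emph{IEEE Trans. Commun.}, 2021, arXiv:2010.06492.

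\bibitem{VR} K.~Vaidya and B.~S. Rajan, ``Multi-access cache-aided multi-user private information retrieval,'' arXiv:2201.11481, 2022.

\bibitem{TSC} C.~Tian, H.~Sun and J.~Chen, ``Capacity-achieving private information retrieval codes with optimal message size and upload cost,'' \emph{IEEE Trans. Inf. Theory}, 2019, arXiv:1808.07536.

\bibitem{BEP} S.~R. Blackburn, T.~Etzion and M.~B. Paterson, ``PIR schemes with small download complexity and low storage requirements,'' arXiv:1609.07027, Sec.~3.4.

\bibitem{MKR} P.~N. Muralidhar, D.~Katyal and B.~S. Rajan, ``Maddah-Ali-Niesen scheme for multi-access coded caching,'' in \emph{Proc. IEEE Information Theory Workshop}, 2021.

\bibitem{BE} F.~Brunero and P.~Elia, ``Fundamental limits of combinatorial multi-access caching,'' \emph{IEEE Trans. Inf. Theory}, arXiv:2110.07426.

\bibitem{PDA} K.~Vaidya and B.~S. Rajan, ``Cache-aided multi-user private information retrieval using PDAs,'' arXiv:2212.12979.

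\bibitem{HKD} J.~Hachem, N.~Karamchandani and S.~N. Diggavi, ``Coded caching for multi-level popularity and access,'' \emph{IEEE Trans. Inf. Theory}, vol.~63, 2017.

\bibitem{YMA} Q.~Yu, M.~A. Maddah-Ali and A.~S. Avestimehr, ``The exact rate-memory tradeoff for caching with uncoded prefetching,'' \emph{IEEE Trans. Inf. Theory}, vol.~64, 2018.

\bibitem{RR} C.~Rajput and B.~S. Rajan, ``On cache-aided multi-user private information retrieval with small caches,'' arXiv:2212.12888.

\bibitem{AM} M.~Abramson and W.~Moser, ``A note on combinations,'' \emph{Canad. Math. Bull.}, vol.~9, 1966.

\end{thebibliography}
\end{document}
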